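# Beyond ARMA-Design: Minimax Treatment Allocation and the Value of Feedback in Partially Observable A/B Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Kong, Zhu and Shi (2024) derived an optimal design for estimating the average treatment effect in a controlled vector ARMA model. Their optimality statement holds for one estimator, in the limit of a vanishing signal, and among designs that ignore the observations.

We remove all three restrictions. Under Gaussian noise, we determine the local asymptotic minimax mean squared error over all designs and all estimators, at every signal size. A single data-driven procedure attains it. We then determine the value of using the observations. In the scalar model with an autoregressive part and a nonzero effect, either the alternating-day design is optimal or every observation-agnostic design is strictly suboptimal. In every dimension, ignoring the observations increases the optimal error by a factor of at most $1+\sqrt\pi/2\approx1.886$, and this constant is sharp.

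## 1 Introduction

***Background.*** In many online experiments, a single market receives the new policy in some periods and the standard policy in others. Past treatments affect later outcomes, and the state of the market is only partly recorded. Sun et al. (2024) describe such data by a controlled vector autoregressive moving average (VARMA) model. They compute the asymptotic mean squared error (MSE) of a Yule–Walker estimator of the average treatment effect (ATE) as the effect tends to zero. Their Theorem 3 minimizes this MSE over observation-agnostic designs. It describes a minimizer that is balanced, deterministic and stationary, and uses only the last $q$ treatments, where $q$ is the moving average order.

***Challenges.*** Three issues separate that theorem from unrestricted optimality.

1. **Signal size.** At a nonzero effect, error in the autoregressive coefficients contributes to the leading term of the MSE.
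2. **Choice of estimator.** The best design for one estimator need not be the best design for another.
3. **Feedback.** A treatment chosen from past observations is correlated with past noise. Treatments are binary, so such rules are nonlinear and their information is not determined by the treatment spectrum.

***Contributions.***

1. We determine the minimax constant $V^*$ over all designs and estimators, and its counterpart $V^\circ$ for observation-agnostic designs. One procedure attains $V^*$ uniformly over the parameter space (Theorems 1 and 3).
2. We characterize the scalar models in which $V^*=V^\circ$ (Theorem 4).
3. We prove that $V^\circ\le(1+\sqrt\pi/2)V^*$ and that the constant cannot be lowered (Theorem 5).
4. In the small signal limit, $V^*$ is never larger than the optimum of Sun et al. (Theorem 2). Already for $q=2$, it can be smaller by an arbitrarily large factor. Moreover, $q$-dependent designs can lose an arbitrarily large factor whichever estimator is used (Corollary 1).

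***Outline.*** Section 2 reviews earlier work. Section 3 gives the minimax MSE, and Section 4 studies the optimal designs. Section 5 treats two examples, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Literature

***Experimental Designs.*** Kiefer and Wynn (1984) study treatment sequences under autoregressive errors. Glynn et al. (2020) obtain efficient adaptive designs for fully observed finite Markov chains, and Bojinov et al. (2023) obtain minimax switchbacks under finite carryover. More recently, Guo and Liang (2026) optimize Markov and cyclic designs in a finite impulse response model, and Hu (2026) optimizes random-duration switchbacks. Li and Simchi-Levi (2026) bound the efficiency of sequential experiments through their average propensity. In our model, the order of the treatments matters as well.

The closest later work is Wu et al. (2026). They show that there exist processes for which the best design for a doubly robust estimator uses the whole history, and they search for designs by reinforcement learning. Within the controlled ARMA model, we allow all estimators and determine when and by how much the observations help.

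***System Identification.*** Information matrices for ARMA models with inputs are classical (Goodwin and Payne, 1977). So is the comparison of open-loop and closed-loop experiments, usually with linear feedback and power constraints; see Hjalmarsson et al. (1996), Agüero and Goodwin (2007), and the survey by Gevers et al. (2011). Gerencsér et al. (2017) learn an optimal input adaptively. Manchester (2010) handles amplitude constraints by randomized rounding of a convex relaxation. Wagenmaker et al. (2021) obtain local minimax optimality up to constant factors for fully observed linear systems with an energy budget. We obtain exact constants for binary inputs, partial observation and arbitrary feedback.

***Tools.*** Our variational formula is a dynamic form of the duality for $c$-optimal designs that goes back to Elfving (1952). The lower bound uses the van Trees inequality (Gill and Levit, 1995), and the estimator follows Le Cam's one-step construction. We also use Beurling's theorem (Garnett, 2007) and a variant of the classical minimum-phase energy argument from signal processing.

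## 3 The Controlled VARMA Model and Its Minimax MSE

### 3.1 Data, ATE, and Designs

At times $t=1,\dots,T$, a treatment $U_t\in\{-1,1\}$ is assigned and $Y_t\in\mathbb R^d$ is observed. With $L$ the lag operator, the model is

$$A(L)Y_t=\mu+bU_t+M(L)\epsilon_t,\qquad A(z)=\mathbb I-\sum_{j=1}^pA_jz^j,\quad M(z)=\mathbb I+\sum_{j=1}^qM_jz^j.\tag{3.1}$$

All sequences are zero for $t\le0$. We take $\epsilon_t=\Sigma^{1/2}\zeta_t$, where $\zeta_t\sim N(0,\mathbb I)$ is independent of $U_t$ and of the past. The unknown parameter is $\vartheta=(\eta,\Sigma)$, with $\eta=(\mu,b,A_1,\dots,A_p,M_1,\dots,M_q)\in\mathbb R^k$. When $d=1$, we write $a_j$, $\theta$ and $\sigma^2$ for $A_j$, $M$ and $\Sigma$.

**Assumption 1 (Stability and invertibility).** The parameter lies in a compact set $\Theta=\Theta_1\times\Theta_2$. For $\eta\in\Theta_1$, neither $\det A$ nor $\det M$ vanishes on the closed unit disc. Every $\Sigma\in\Theta_2$ is positive definite.

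**Assumption 2 (Identifiability).** The map $(A,M)\mapsto A^{-1}M$ is injective on the pairs occurring in $\Theta_1$, and its differential is injective at each of them.

For $d=1$, Assumption 2 holds if $pq=0$, or if $A$ and $\theta$ are coprime and $(a_p,\theta_q)\ne(0,0)$. In examples, $\Theta$ is a small neighborhood of the stated parameter.

The ATE is the difference between the long-run means of the first outcome under constant treatment and constant control. By Lemma 2 of Sun et al. (2024), it equals

$$\psi(\eta)=v^\top b,\qquad v^\top=2(1,0,\dots,0)A(1)^{-1}.$$

A *design* specifies the law of each $U_t$ given the past data. It is *observation-agnostic* if this law depends on past treatments only. Define the local minimax risk

$$R_T^*(\vartheta_0)=\inf_{\text{design},\ \widehat\psi}\ \sup_{|\vartheta-\vartheta_0|\le T^{-1/3}}T\,\mathbb E_\vartheta\{\widehat\psi-\psi(\eta)\}^2 .$$

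Define $R_T^\circ(\vartheta_0)$ in the same way using observation-agnostic designs.

### 3.2 Information and the Minimax MSE

Let $h=(\delta\mu,\delta b,(\delta A_j),(\delta M_j))\in\mathbb R^k$ be a direction. Put $\delta A(z)=\sum_j\delta A_jz^j$ and $\delta M(z)=\sum_j\delta M_jz^j$, and define

$$\begin{aligned}
\gamma_h&=\Sigma^{-1/2}M(1)^{-1}\{\delta\mu+\delta A(1)A(1)^{-1}\mu\},\\
H_h&=\Sigma^{-1/2}M^{-1}(\delta b+\delta A\,A^{-1}b),\\
K_h&=\Sigma^{-1/2}M^{-1}(\delta A\,A^{-1}M+\delta M)\Sigma^{1/2}.
\end{aligned}$$

Note that $K_h(0)=0$. Up to a geometrically decaying transient, the score of observation $t$ in direction $h$ is $g_t(h)^\top\zeta_t$, where

$$g_t(h)=\gamma_h+H_h(L)U_t+K_h(L)\zeta_t.\tag{3.2}$$

An *$m$-step strategy* $\nu$ is a law of $(U_t,\zeta_t)_{t\le m}$ under which each $\zeta_t$ is standard normal and independent of $(U_1,\dots,U_t,\zeta_1,\dots,\zeta_{t-1})$. It is *agnostic* if the sequences $U$ and $\zeta$ are independent. Its information matrix is defined by

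$$h^\top\mathcal I(\nu)h'=\frac1m\sum_{t=1}^m\mathbb E_\nu\, g_t(h)^\top g_t(h').$$

Let $\Lambda_m^*(h)$ be the supremum of $h^\top\mathcal I(\nu)h$ over all $m$-step strategies, and let $\Lambda_m^\circ(h)$ be the supremum over agnostic ones. For $\bullet\in\{*,\circ\}$, put

$$\Lambda^\bullet=\lim_{m\to\infty}\Lambda^\bullet_m,\qquad V^\bullet=\max_h\{2\nabla\psi^\top h-\Lambda^\bullet(h)\}=\max_{h\ne0}\frac{(\nabla\psi^\top h)^2}{\Lambda^\bullet(h)}.\tag{3.3}$$

The filters in (3.2) are rational. Thus $\Lambda^*(h)$ is the optimal average reward of a Markov decision process with a finite-dimensional state, two actions and reward $|g_t(h)|^2$.

The agnostic value has a spectral form. Let $\mathcal F$ be the weakly compact set of probability measures on the circle whose Fourier coefficients are $\mathbb EU_0U_j$ for some stationary $\pm1$ process. Multiplying the process by a fair sign makes it centered without changing this measure. Define

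$$P(H)=\max_{F\in\mathcal F}\int|H(e^{i\omega})|^2\,dF(\omega).$$

We write $\|K\|^2$ for the sum of squares of all entries of all Taylor coefficients of $K$.

**Lemma 1.** *Under Assumptions 1 and 2, the limits in (3.3) exist, and $c|h|^2\le\Lambda^\circ(h)\le\Lambda^*(h)\le C|h|^2$ for constants $c,C>0$ depending only on $\Theta$. The maxima in (3.3) may be restricted to directions with $\gamma_h=0$. For these directions,*

$$\Lambda^\circ(h)=P(H_h)+\|K_h\|^2.$$

**Theorem 1 (Minimax MSE).** *Suppose Assumptions 1 and 2 hold.*

*(i) At every interior point $\vartheta_0$ of $\Theta$,*

$$R_T^*(\vartheta_0)=V^*(\vartheta_0)+O(T^{-1/8}),\qquad R_T^\circ(\vartheta_0)=V^\circ(\vartheta_0)+O(T^{-1/8}).$$

*(ii) The design and estimator of Algorithm 1 in Section 4, which do not use the true parameter, satisfy*

$$\sup_{\vartheta\in\Theta}\Big|T\,\mathbb E_\vartheta\{\widehat\psi-\psi(\eta)\}^2-V^*(\vartheta)\Big|=O(T^{-1/8}).$$

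Lemma 1 is proved in Appendix A and Theorem 1 in Appendix B. Two remarks are in order. First, (ii) is uniform, so it covers fixed signals and signals that vanish at any rate. Second, the proof shows that $V^\circ$ is attained for any centered i.i.d. noise with covariance $\Sigma$ and finite moments of all orders.

### 3.3 Small Signals

In our notation, the optimal small signal MSE of Sun et al. (2024, Theorems 2 and 3) is

$$V_{\rm YW}=\min_{F\in\mathcal F}\int\big|\Sigma^{1/2}M(e^{-i\omega})^\top v\big|^2\,dF(\omega).$$

**Theorem 2.** *Let $V_0=\max_{\beta\in\mathbb R^d\setminus\{0\}}(v^\top\beta)^2/P(\Sigma^{-1/2}M^{-1}\beta)$. Under Assumptions 1 and 2, there is a constant $C$ depending only on $\Theta$ such that*

$$V_0\le V^*\le V^\circ\le V_0+C|b|^2\qquad\text{and}\qquad V_0\le V_{\rm YW}.$$

The proof is in Appendix C.2. For $d=1$, we have $V_0=4\sigma^2/\{A(1)^2P(1/\theta)\}$. The efficient design therefore maximizes $\int|\theta|^{-2}dF$, whereas the Yule–Walker design minimizes $\int|\theta|^2dF$. For $q\le1$ the two optimal values agree, so in that case the design of Sun et al. is optimal in our stronger sense as $b\to0$. Section 5 shows that this fails for $q=2$.

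## 4 Optimal Treatment Allocation Strategies

### 4.1 Optimality Conditions and a Data-Driven Design

Let $V_m^\bullet$ be the maximum of the concave function $2\nabla\psi^\top h-\Lambda_m^\bullet(h)$, and let $h_m$ be a maximizer. The *mirror image* of a strategy is the law of $(-U,-\zeta)$.

**Theorem 3.** *Under Assumptions 1 and 2, for $\bullet\in\{*,\circ\}$ and all $m\ge m_0(\Theta)$, the corresponding class contains an $m$-step strategy $\nu_m$ with the following properties.*

1. ***Balanced:*** *$\mathbb EU_t=0$ for every $t$.*
2. ***Deterministic after one draw:*** *it draws one of at most $k$ deterministic rules, each attaining $\Lambda_m^\bullet(h_m)$, and follows this rule or its mirror image with equal probability.*
3. ***Optimal:*** *$\mathcal I(\nu_m)h_m=\nabla\psi$ and $h_m^\top\mathcal I(\nu_m)h_m=V_m^\bullet=V^\bullet+O(1/m)$.*

The proof is in Appendix A.2. The last property allows us to estimate the ATE without inverting an information matrix. Define the residuals

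$$\epsilon_t(\eta')=M'(L)^{-1}\{A'(L)Y_t-\mu'-b'U_t\}.$$

> **Algorithm 1.** Let $m=\lceil T^{1/4}\rceil$, let $N$ be the largest multiple of $m$ not exceeding $T-T^{3/4}$, and let $n=T-N$.
>
> 1. Assign $U_1,\dots,U_n$ by fair coins. Let $\widehat\eta$ minimize $\sum_{t\le n}|\epsilon_t(\eta')|^2$ over $\Theta_1$, and let $\widehat\Sigma=n^{-1}\sum_{t\le n}\epsilon_t(\widehat\eta)\epsilon_t(\widehat\eta)^\top$. Round $(\widehat\eta,\widehat\Sigma)$ to the nearest point $\tilde\vartheta=(\tilde\eta,\tilde\Sigma)$ of a fixed finite $T^{-1}$-net of $\Theta$.
> 2. Let $(\tilde h,\tilde\nu)$ be the pair $(h_m,\nu_m)$ of Theorem 3 at $\tilde\vartheta$, with $\bullet=*$.
> 3. Divide the remaining periods into blocks of length $m$. Run $\tilde\nu$ afresh in each block, using $\tilde\zeta_t=\tilde\Sigma^{-1/2}\epsilon_t(\tilde\eta)$ in place of $\zeta_t$.
> 4. Let $\tilde g_t$ be (3.2) at $\tilde\vartheta$, applied to the values of $(U,\tilde\zeta)$ in the current block only. Return
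> $$\widehat\psi=\psi(\tilde\eta)+\frac1N\sum_{t>n}\tilde g_t(\tilde h)^\top\tilde\zeta_t .$$

### 4.2 The Value of Feedback

The designs defining $R_T^\circ(\vartheta_0)$ may be tuned to $\vartheta_0$. A gap between $V^\circ$ and $V^*$ is therefore a gain from reacting to the noise, beyond any gain from learning which design to use.

**Theorem 4 (When feedback helps).** *Suppose Assumptions 1 and 2 hold with $d=1$, $p\ge1$ and $b\ne0$.*

*(i) If $P(1/\theta)=\theta(1)^{-2}$, then $V^*=V^\circ=4\sigma^2\theta(1)^2/A(1)^2$.*

*(ii) Otherwise, $V^*<V^\circ$.*

The value in (i) is the asymptotic MSE of the alternating-day design with long days (Sun et al., 2024, Corollary 2). So whenever some observation-agnostic design is optimal at a nonzero signal, the alternating-day design is optimal too. The condition in (i) holds if $|\theta(e^{i\omega})|$ is smallest at $\omega=0$. For $q=1$, it holds exactly when $\theta_1\le0$.

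**Theorem 5 (How much feedback helps).** *Under Assumptions 1 and 2, for all $d,p,q$ and all parameters,*

$$V^\circ\le\Big(1+\frac{\sqrt\pi}2\Big)V^* .$$

*The supremum of $V^\circ/V^*$ over scalar controlled ARMA$(2,q)$ models, with $q$ arbitrary, equals $1+\sqrt\pi/2$.*

Both theorems are proved in Appendix C. The constant combines two facts. A binary variable has correlation at most $\sqrt{2/\pi}$ with a Gaussian variable, and a square wave carries a fraction $8/\pi^2$ of its power at its fundamental frequency.

## 5 Examples

### 5.1 Finite Memory Does Not Suffice

For $0<\rho<1$, put $\theta_\rho(z)=(1-\rho e^{i}z)(1-\rho e^{-i}z)$. The *risk of a design* is the lower limit of the local minimax risk when that design is fixed and only the estimator is optimized.

**Corollary 1.** *Let $d=1$, $p=0$, $\sigma=1$, $b=0$ and $\theta=\theta_\rho$. For $\rho$ close to one,*

$$V^*=V^\circ\le2\pi^2(1-\rho)^2,\qquad V_{\rm YW}\ge3 .$$

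*For each $\ell\ge1$, there is $c_\ell>0$ such that every design whose treatments form a time-homogeneous Markov chain of order $\ell$ has risk at least $c_\ell(1-\rho)$.*

Thus no bound on the memory in terms of $q$ guarantees even a constant fraction of the optimal efficiency.

### 5.2 Controlled ARMA(1,1) at Every Signal Size

**Corollary 2.** *Let $d=p=q=1$, $0\le a_1<1$, $0<\theta_1<1$ and $b\ne0$. Put*

$$\kappa=\frac{4b^2(1+a_1\theta_1)^2}{\sigma^2(a_1+\theta_1)^2(1-a_1^2)}.$$

*Then*

$$V^*<V^\circ=\frac{4\sigma^2}{(1-a_1)^2}\times\begin{cases}(1-\theta_1)^2+\kappa,&\kappa\le2\theta_1(1-\theta_1),\\[2pt] (1+\theta_1)^2\kappa/(\kappa+4\theta_1^2),&\text{otherwise.}\end{cases}$$

*The alternating-time design $U_t=-U_{t-1}$ has risk at least $4\sigma^2\{(1-\theta_1)^2+\kappa\}/(1-a_1)^2$.*

The alternating-time design is the small signal optimum in this model. Its risk grows at least like $b^2$, whereas $V^\circ$ stays bounded. Both corollaries are proved in Appendix D.

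## 6 Discussion

***Applications.*** A platform that cannot change treatments in response to live data loses a factor of at most $1+\sqrt\pi/2$ with a well-tuned schedule. For a fixed noise model, the loss is $O(|b|^2)$ at small signals. In contrast, the choice of estimator, a bound on memory, and the small signal approximation can each cost an unbounded factor.

***Methodology.*** Our results are asymptotic and we report no simulations. We make no claim about the cost of solving the dynamic programs in Algorithm 1, and we have not optimized the rate $T^{-1/8}$.

***Theory.*** Beyond the conditions stated by Sun et al., we assume invertibility, identifiability and a compact parameter space. The lower bounds and the feedback results use Gaussian noise, and we omit exogenous regressors. We leave open a vector version of Theorem 4 and the best constant in Theorem 5 for fixed orders.

## Appendix A Proofs of Lemma 1 and Theorem 3

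Unless stated otherwise, the constants $c,C>0$ and $\tau\in(0,1)$ depend only on $\Theta$. By Assumption 1, $A^{-1}$ and $M^{-1}$ are bounded and Lipschitz in $\vartheta$ on a disc of radius greater than one. By Cauchy's formula, the $j$th coefficient of each filter below is $O(\tau^j)$, and so is its Lipschitz constant in $\vartheta$.

Write $X=O_{\mathbb E}(a)$ if $\|X\|_{L^r}\le C_ra$ for every $r\ge1$, uniformly in the parameter, the time index and the design. These bounds multiply, by Hölder's inequality. Since $|U_t|\le1$, any of our filters applied to $(1,U,\zeta)$ is $O_{\mathbb E}(1)$, even if its parameter is random. Deleting its inputs at lags $i$ and higher changes it by $O_{\mathbb E}(\tau^i)$.

### A.1 Proof of Lemma 1

The first $m$ steps and the last $m'$ steps of an $(m+m')$-step strategy are strategies. Conversely, two independent strategies can be concatenated. Both operations preserve the agnostic property. Restarting the filters after time $m$ changes $g_{m+i}(h)$ by $O_{\mathbb E}(\tau^i|h|)$. Hence

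$$\big|(m+m')\Lambda^\bullet_{m+m'}(h)-m\Lambda^\bullet_m(h)-m'\Lambda^\bullet_{m'}(h)\big|\le C|h|^2 .$$

It follows that the limit exists and that $|\Lambda_m^\bullet(h)-\Lambda^\bullet(h)|\le C|h|^2/m$. Also, $\mathcal I(\nu)$ is bounded and Lipschitz in $\vartheta$, uniformly in $m$ and $\nu$.

Let $h^0$ be $h$ with $\delta\mu$ changed so that $\gamma_{h^0}=0$. This leaves $H_h$, $K_h$ and $\nabla\psi^\top h$ unchanged. Mixing any strategy equally with its mirror image gives

$$\Lambda^\bullet_m(h)\ge|\gamma_h|^2+\Lambda^\bullet_m(h^0).\tag{A.1}$$

So we may restrict to $\gamma_h=0$. For an agnostic strategy we then have

$$h^\top\mathcal I(\nu)h=\frac1m\sum_t\mathbb E|H_h(L)U_t|^2+\|K_h\|^2+O(|h|^2/m).$$

The supremum of the first term is $P(H_h)+O(|h|^2/m)$. For one inequality, restrict a stationary process to $m$ steps. For the other, repeat the best $m$-step sequence periodically with a uniformly random shift. This proves the formula for $\Lambda^\circ$.

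Fair coins give $P(H)\ge\|H\|^2$, so $\Lambda^\circ(h)\ge|\gamma_h|^2+\|H_h\|^2+\|K_h\|^2$ for every $h$. The differential of $A^{-1}M$ is $A^{-1}(\delta A\,A^{-1}M+\delta M)$. Assumption 2 and compactness therefore give

$$|(\delta A,\delta M)|\le C\|K_h\|.\tag{A.2}$$

If $K_h$, $H_h$ and $\gamma_h$ all vanish, then $(\delta A,\delta M)$, $\delta b$ and $\delta\mu$ vanish in turn. Compactness now gives $\Lambda^\circ(h)\ge c|h|^2$. ∎

We record two consequences. For large $m$, the maximizers $h_m$ are uniformly bounded, and hence

$$|V_m^\bullet(\vartheta')-V^\bullet(\vartheta)|\le C(m^{-1}+|\vartheta'-\vartheta|).\tag{A.3}$$

Next, consider a stationary two-sided process $(U,\zeta)$ in which $\zeta_t$ is standard normal and independent of $U_t$ and the past. Its restrictions are strategies. Thus, with untruncated filters,

$$\Lambda^*(h)\ge\mathbb E|H_h(L)U_0+K_h(L)\zeta_0|^2\qquad(\gamma_h=0).\tag{A.4}$$

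### A.2 Proof of Theorem 3

Each class of strategies is convex. It is tight because the law of $\zeta$ is fixed, and it is weakly closed because independence passes to weak limits. By uniform integrability, its information matrices form a compact convex set.

By Danskin's formula, the subdifferential of $\Lambda_m^\bullet$ at $h$ consists of the vectors $2\mathcal I(\nu)h$ with $\nu$ attaining $\Lambda_m^\bullet(h)$. Optimality of $h_m$ thus gives such a strategy $\nu$ with $\mathcal I(\nu)h_m=\nabla\psi$. It follows that $h_m^\top\mathcal I(\nu)h_m=V_m^\bullet$. This value is positive because $\nabla\psi\neq0$, and (A.3) completes property 3.

Generate the treatments of $\nu$ from independent uniform variables, and condition on those variables. This writes $\nu$ as a mixture of deterministic rules $\nu_s$ in the same class, almost all of which attain $\Lambda_m^\bullet(h_m)$. The vectors $\mathcal I(\nu_s)h_m$ have mean $\nabla\psi$ and lie in the hyperplane $\{x:h_m^\top x=V_m^\bullet\}$. By Carathéodory's theorem, we may replace $\nu$ by a mixture of at most $k$ of these rules.

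Finally, (A.1) gives $\gamma_{h_m}=0$. The mirror image $\nu^-$ therefore satisfies, for every $h$,

$$h^\top\mathcal I(\nu^-)h_m=(2h^0-h)^\top\mathcal I(\nu)h_m=\nabla\psi^\top h .$$

Take $\nu_m=(\nu+\nu^-)/2$. ∎

## Appendix B Proof of Theorem 1

Define the $d\times k$ matrix $X_t$ by $X_th=\delta\mu+\delta b\,U_t+\delta A(L)Y_t+\delta M(L)\epsilon_t$. Substituting (3.1) gives, under the true parameter $\eta$,

$$\epsilon_t(\eta')=\epsilon_t+M'(L)^{-1}X_t(\eta-\eta'),\qquad \Sigma^{-1/2}M(L)^{-1}X_th=g_t(h)+O(\tau^t|h|).\tag{B.1}$$

The first identity is exact for every $\eta'$.

### B.1 Lower Bounds

Fix a design in class $\bullet$ and a unit vector $h$. Consider the submodel $\eta_s=\eta_0+sh$, $|s|\le T^{-1/3}$, with $\Sigma$ fixed. The likelihood is the product of the assignment probabilities, which do not involve $s$, and the $N(0,\Sigma)$ densities of the $\epsilon_t(\eta_s)$.

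By (B.1), the score at $s$ is the martingale $\sum_t\zeta_t^\top\Sigma^{-1/2}M_s(L)^{-1}X_th$. Under $\eta_s$, the law $\nu$ of $(U_t,\zeta_t)_{t\le T}$ is a strategy in class $\bullet$. The Fisher information is therefore

$$i(s)=Th^\top\mathcal I(\nu)h+O(1)\le T\{\Lambda^\bullet(h)+CT^{-1/3}\},$$

where $\Lambda^\bullet$ is evaluated at $\vartheta_0$.

Give $s$ the prior density $T^{1/3}\cos^2(\pi sT^{1/3}/2)$. It vanishes at the endpoints and has Fisher information $\pi^2T^{2/3}$. The van Trees inequality states that every estimator of $\psi(\eta_s)$ has Bayes MSE at least

$$\frac{\{\mathbb E\,\partial_s\psi(\eta_s)\}^2}{\mathbb E\,i(s)+\pi^2T^{2/3}}.$$

Hence

$$\sup_s T\,\mathbb E_s\{\widehat\psi-\psi(\eta_s)\}^2\ge\frac{(\nabla\psi^\top h)^2-CT^{-1/3}}{\Lambda^\bullet(h)+CT^{-1/3}}.\tag{B.2}$$

Maximizing over $h$ gives $R_T^\bullet\ge V^\bullet-CT^{-1/3}$.

For a fixed observation-agnostic design, $\nu$ does not depend on $s$. In that case (B.2) also holds with $h^\top\mathcal I(\nu)h$, evaluated at $\vartheta_0$, in place of $\Lambda^\bullet(h)$.

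### B.2 The Pilot Estimator

We show that

$$\tilde\vartheta-\vartheta=O_{\mathbb E}(n^{-1/2}).\tag{B.3}$$

During the pilot, the vectors $x_t=(1,U_t,\zeta_t^\top)^\top$ are i.i.d. By Burkholder's inequality, $n^{-1}\sum_{t\le n}x_{t-i}x_{t-j}^\top$ differs from its stationary expectation by $O_{\mathbb E}(n^{-1/2}+(i+j)/n)$.

The entries of $G_t(\eta')=M'(L)^{-1}X_t$ are linear filters of $x$ that do not involve $\zeta_t$. Their coefficients are $O(\tau^j)$ uniformly in $\eta'$. Summing over lags gives

$$\sup_{\eta'}\Big|\frac1n\sum_{t\le n}G_t^\top\epsilon_t\Big|+\sup_{\eta'}\Big|\frac1n\sum_{t\le n}G_t^\top G_t-\Omega(\vartheta,\eta')\Big|=O_{\mathbb E}(n^{-1/2}),$$

where the stationary expectation $\Omega$ is continuous.

Consider the compact set of triples $(\vartheta,\eta',u)$ with $|u|=1$ and $\eta-\eta'=|\eta-\eta'|u$. We claim that $u^\top\Omega u>0$ on this set. Suppose it vanishes.

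- If $\eta'=\eta$, then $\gamma_u$, $H_u$ and $K_u$ vanish, which Appendix A.1 excludes.
- If $\eta'\ne\eta$, the stationary version of $\epsilon_t(\eta')-\epsilon_t$ vanishes. Its noise component gives $A'^{-1}M'=A^{-1}M$, so $(A',M')=(A,M)$. Its treatment and constant components then give $b'=b$ and $\mu'=\mu$, a contradiction.

Thus $u^\top\Omega u\ge c$ on this set. The inequality $\sum|\epsilon_t(\widehat\eta)|^2\le\sum|\epsilon_t|^2$ and (B.1) now give

$$c|\widehat\eta-\eta|^2\le O_{\mathbb E}(n^{-1/2})\big(|\widehat\eta-\eta|+|\widehat\eta-\eta|^2\big).$$

Since $\Theta_1$ is bounded, $\widehat\eta-\eta=O_{\mathbb E}(n^{-1/2})$. By (B.1), the same bound holds for $\widehat\Sigma-\Sigma$. Rounding at most doubles the error and adds $T^{-1}$, which proves (B.3).

### B.3 Attainment

Put $\Delta=\eta-\tilde\eta$ and $D=\tilde\Sigma^{-1/2}\Sigma^{1/2}$. For $t>n$, (B.1) gives

$$\tilde\zeta_t=D\zeta_t+\chi_t,\qquad\chi_t=\tilde\Sigma^{-1/2}\tilde M(L)^{-1}X_t\Delta .$$

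Here $\chi_t$ is determined by $U_t$ and the past. Both $\chi_t$ and $D-\mathbb I$ are $O_{\mathbb E}(n^{-1/2})$.

Let $t$ be the $i$th period of its block. Write $\chi_t$ as a filter of $(1,U,\zeta)$, which is linear in $\Delta$. Replace $\vartheta$ by $\tilde\vartheta$ in its coefficients, replace the constant part by its limit, delete the inputs before the block, and replace $\zeta$ by $\tilde\zeta$. This yields

$$\chi_t=\tilde g_t(\Delta)+O_{\mathbb E}(n^{-1}+n^{-1/2}\tau^i).\tag{B.4}$$

**The realized information.** Define $\Gamma_j$ by $h^\top\Gamma_jh'=m^{-1}\sum_{t\in\text{block }j}\tilde g_t(h)^\top\tilde g_t(h')$. Then $\Gamma_j=O_{\mathbb E}(1)$. Let $\mathcal B_j$ be the history before block $j$.

Conditionally on $\mathcal B_j$, compare the law of the initial draw and of $(U,\tilde\zeta)$ in this block with the corresponding law under $\tilde\nu$. The draw and the treatment rules are the same. The only difference is that $\tilde\zeta_t$ has conditional law $N(\chi_t,DD^\top)$ instead of $N(0,\mathbb I)$. By the chain rule, the Kullback–Leibler divergence is at most

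$$C\sum_{t\in\text{block }j}\mathbb E\big(|\chi_t|^2+|D-\mathbb I|^2\mid\mathcal B_j\big)=O_{\mathbb E}(m/n).$$

For any two laws, Cauchy–Schwarz and the bound of the squared Hellinger distance by the divergence give

$$|\mathbb E_1f-\mathbb E_2f|^2\le2\,\mathrm{KL}\cdot(\mathbb E_1f^2+\mathbb E_2f^2).$$

Applying this to the entries of $\Gamma_j$, we obtain

$$\mathbb E(\Gamma_j\mid\mathcal B_j)=\mathcal I(\tilde\nu)+O_{\mathbb E}(\sqrt{m/n}),\tag{B.5}$$

with $\mathcal I$ evaluated at $\tilde\vartheta$. There are $N/m\ge n/m$ blocks for large $T$. By Burkholder's inequality, the average $\bar\Gamma$ of the $\Gamma_j$ also equals $\mathcal I(\tilde\nu)+O_{\mathbb E}(\sqrt{m/n})$.

**The error.** By (B.4) and a Taylor expansion of $\psi$,

$$\widehat\psi-\psi(\eta)=\frac1N\sum_{t>n}\tilde g_t(\tilde h)^\top D\zeta_t+\{\bar\Gamma\tilde h-\nabla\psi(\tilde\eta)\}^\top\Delta+O_{\mathbb E}(n^{-1}+n^{-1/2}m^{-1}).$$

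Since $\mathcal I(\tilde\nu)\tilde h=\nabla\psi(\tilde\eta)$, the second term is $O_{\mathbb E}(\sqrt m/n)$. With our choices of $m$ and $n$, the last two terms are both $O_{\mathbb E}(T^{-5/8})$.

The first term is an average of martingale differences. By Theorem 3, (A.3) and (B.3), its second moment is

$$N^{-1}\{\mathbb E\,\tilde h^\top\bar\Gamma\tilde h+O(n^{-1/2})\}=T^{-1}\{V^*(\vartheta)+O(T^{-1/4})\}.$$

Cauchy–Schwarz now proves (ii). Since $V^*$ is Lipschitz by (A.3), the upper bound for $R_T^*$ follows.

**The agnostic case.** Compute $\tilde h$, $\tilde\nu$ and the filters $\tilde g_t$ at $\vartheta_0$ with $\bullet=\circ$, and leave the rest of Algorithm 1 unchanged. The design is then observation-agnostic. For $|\vartheta-\vartheta_0|\le T^{-1/3}$, (B.4) and the error expansion acquire an extra term $O_{\mathbb E}(n^{-1/2}T^{-1/3})$. This term is $O_{\mathbb E}(T^{-5/8})$, so $R_T^\circ\le V^\circ(\vartheta_0)+O(T^{-1/8})$.

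For an agnostic strategy, (B.5) also follows directly by replacing $\tilde\zeta$ with $\zeta$ in $\Gamma_j$. No other step of the upper bound uses normality. This proves the second remark after Theorem 1. ∎

## Appendix C Proofs of Theorems 2, 4 and 5

All directions in this appendix satisfy $\gamma_h=0$. We write $H_j$ and $K_j$ for the Taylor coefficients of $H=H_h$ and $K=K_h$.

### C.1 The Feedback Term and the Inequality in Theorem 5

**Lemma 2.** *For $\ell\ge1$, let $w_\ell=\sum_{j\ge0}K_{j+\ell}^\top H_j$, and let $\|w\|^2=\sum_{\ell\ge1}|w_\ell|^2$. Then*

$$\Lambda^*(h)\le\Lambda^\circ(h)+2\sqrt{2/\pi}\,\|w\|.$$

*If $w\ne0$, then $\Lambda^*(h)>\Lambda^\circ(h)$.*

*Proof.* Put $W_t=\sum_{\ell\ge1}w_\ell^\top\zeta_{t-\ell}$. Under any strategy, $\mathbb EU_s\zeta_t=0$ for $t\ge s$. Expanding the square therefore gives

$$h^\top\mathcal I(\nu)h=\frac1m\sum_t\mathbb E|H(L)U_t|^2+\|K\|^2+\frac2m\sum_t\mathbb EU_tW_t+O(1/m).$$

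The first term depends only on the law of $U$, so it is at most $P(H)+O(1/m)$. Also, $\mathbb EU_tW_t\le\mathbb E|W_t|\le\sqrt{2/\pi}\,\|w\|$. This proves the first claim.

Now let $w\neq0$, and work with two-sided sequences. Take a centered stationary process $U^\circ$ that attains $P(H)$ and is independent of $\zeta$. For $x>0$, set $U_t=\operatorname{sign}W_t$ if $|W_t|>x$, and $U_t=U_t^\circ$ otherwise.

Put $\alpha=\mathbb P(|W_0|>x)>0$ and $\|H\|_1=\sum_j|H_j|$. Then $\mathbb EU_0W_0\ge x\alpha$. Moreover,

$$\mathbb E|H(L)U_0|^2\ge P(H)-2\|H\|_1\,\mathbb E|H(L)(U-U^\circ)_0|\ge P(H)-4\|H\|_1^2\alpha .$$

By (A.4), $\Lambda^*(h)-\Lambda^\circ(h)\ge(2x-4\|H\|_1^2)\alpha$, which is positive for large $x$. ∎

Consider the square wave $U_t=\operatorname{sign}\cos(\omega t+\phi)$ with a uniform phase $\phi$. Its autocorrelations are $(2/\pi)\arcsin(\cos j\omega)$. The harmonics in the Fourier series of $\operatorname{sign}\cos$ are orthogonal under the uniform phase, and the first has amplitude $4/\pi$. Its spectral measure therefore dominates $4/\pi^2$ times the sum of the point masses at $\pm\omega$. Hence

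$$\frac8{\pi^2}\|H\|_\infty^2\le P(H)\le\|H\|_\infty^2,\qquad\|H\|_\infty=\max_\omega|H(e^{i\omega})|.\tag{C.1}$$

The $w_\ell$ are Fourier coefficients of $K(z)^\top H(1/z)$, so $\|w\|\le\|H\|_\infty\|K\|$. Lemma 2 and (C.1) give

$$\Lambda^*(h)\le P(H)+\|K\|^2+\sqrt\pi\sqrt{P(H)}\,\|K\|\le\Big(1+\frac{\sqrt\pi}2\Big)\Lambda^\circ(h).$$

By (3.3), this proves the inequality in Theorem 5.

### C.2 Proof of Theorem 2

Take $\delta b=\beta$ and set the other components of $h$ to zero. Then $K=0$, so Lemma 2 gives $\Lambda^*(h)=P(\Sigma^{-1/2}M^{-1}\beta)$. Thus $V^*\ge V_0$.

For general $h$, (A.2) gives

$$|\nabla\psi^\top h-v^\top\delta b|+\|H-\Sigma^{-1/2}M^{-1}\delta b\|_\infty\le C|b|\,\|K\|.$$

The function $\sqrt P$ is a seminorm bounded by $\|\cdot\|_\infty$. Therefore

$$|\nabla\psi^\top h|\le\sqrt{V_0P(H)}+C|b|\,\|K\|\le(V_0+C^2|b|^2)^{1/2}\Lambda^\circ(h)^{1/2},$$

which gives the bound on $V^\circ$.

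Finally, for every $F\in\mathcal F$, we have $v^\top\beta=\int(v^\top M\Sigma^{1/2})(\Sigma^{-1/2}M^{-1}\beta)\,dF$. Apply Cauchy–Schwarz with the measure $F$ that attains $V_{\rm YW}$. This gives $(v^\top\beta)^2\le V_{\rm YW}\,P(\Sigma^{-1/2}M^{-1}\beta)$. ∎

### C.3 The Scalar Problem

Let $d=1$ and $b\ne0$, and rescale $Y$ so that $\sigma=1$. Put $G=\delta b+b\,\delta A/A$ and $Q=\delta b-b\,\delta\theta/\theta$. Then

$$H=G/\theta,\qquad K=(G-Q)/b,\qquad\nabla\psi^\top h=2G(1)/A(1).$$

The directions with $G(1)=1$ correspond bijectively to the pairs $(G,Q)\in\mathcal G\times\mathcal Q$ with $Q(0)=G(0)$, where

$$\mathcal G=\{R/A:\deg R\le p,\ R(1)=A(1)\},\qquad\mathcal Q=\{R/\theta:\deg R\le q\}.$$

Let $J^\bullet$ be the minimum of $\Lambda^\bullet$ over these directions. Then $V^\bullet=4/\{A(1)^2J^\bullet\}$.

Let $\mathcal H^2$ be the space of real power series with square-summable coefficients. Let $S$ be the backward shift, $(Sf)(z)=\{f(z)-f(0)\}/z$. If $\varphi$ has real coefficients and is analytic on the closed disc, then $\varphi(S)$ is the adjoint of multiplication by $\varphi$.

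Put $B(z)=z^{q+1}\theta(1/z)/\theta(z)$. This is a Blaschke product of degree $q+1$ with $B(0)=0$. On the circle, $B\,\overline{R/\theta}=z^{q+1}R(1/z)/\theta$, which extends analytically to the disc and vanishes at zero when $\deg R\le q$. Hence $B\mathcal H^2\perp\mathcal Q$. Counting dimensions gives $\mathcal Q^\perp=B\mathcal H^2$.

The projection of $G$ onto $\mathcal Q^\perp$ is therefore $B\cdot B(S)G$. Its projection onto $\mathcal Q$ takes the value $G(0)$ at zero, so it is an admissible choice of $Q$. We conclude that

$$J^\circ=\min_{G\in\mathcal G}\big\{P(G/\theta)+\|B(S)G\|^2/b^2\big\}.\tag{C.2}$$

### C.4 Proof of Theorem 4

Constant treatments give $P(G/\theta)\ge\theta(1)^{-2}$ for every $G\in\mathcal G$. The direction $G=Q=1$ has $K=0$. Therefore

$$\theta(1)^{-2}\le J^\circ\le J^*\le P(1/\theta),$$

which proves (i). For (ii), assume $P(1/\theta)>\theta(1)^{-2}$.

**Step 1: $J^\circ<P(1/\theta)$.** Write $A(z)=\prod_{j=1}^p(1-\lambda_jz)$ with $|\lambda_j|<1$, allowing $\lambda_j=0$. The function $\varphi(z)=(z-\bar\lambda_1)/(1-\lambda_1z)$ maps the circle bijectively onto itself. Let $\Phi$ be the sum of $1-\varphi/\varphi(1)$ and the function obtained by conjugating its coefficients. Then $A\Phi$ is a real polynomial of degree at most $p$, $\Phi(1)=0$, and $\operatorname{Re}\Phi>0$ on the rest of the circle.

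Consider the continuous function

$$F\mapsto\Big\{P(1/\theta)-\int|\theta|^{-2}dF\Big\}+2\int|\theta|^{-2}\operatorname{Re}\Phi\,dF$$

on $\mathcal F$. Both terms are nonnegative. The second vanishes only at the point mass at $\omega=0$, where the first is positive. By compactness, the sum is at least some $c_0>0$.

For $0<s\le1$, it follows that $P((1-s\Phi)/\theta)\le P(1/\theta)-c_0s+O(s^2)$. Also, $\|B(S)(1-s\Phi)\|^2=O(s^2)$ because $B(S)1=0$. Taking $s$ small in (C.2) proves the claim.

**Step 2: the minimizing $G$ has no zero in the open disc.** The minimizer of $\Lambda^\circ$ is unique. Indeed, $(\delta A,\delta\theta)$ are coordinates on the constraint set, $P(H)$ is convex in them, and $\|K\|^2$ is strictly convex by (A.2).

Write the minimizing $G$ as $R_1R_2/A$, where the monic polynomial $R_1$, of degree $j$, collects the zeros in the open disc. Put $R_1^\sharp(z)=z^jR_1(1/z)$, $B_1=R_1/R_1^\sharp$ and $G^\sharp=R_1^\sharp R_2/A$. Then $G^\sharp\in\mathcal G$, and $|G^\sharp|=|G|$ on the circle.

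Multiplication by $B_1$ is an isometry and $G=B_1G^\sharp$, so $G^\sharp=B_1(S)G$. Hence

$$\|B(S)G^\sharp\|=\|B_1(S)B(S)G\|\le\|B(S)G\|.$$

By (C.2) and uniqueness, $G=G^\sharp$.

**Step 3: conclusion.** Suppose $J^*=J^\circ$, and let $h$ attain $J^*$. Then $J^\circ\le\Lambda^\circ(h)\le\Lambda^*(h)=J^\circ$. So $h$ is the minimizer of Step 2, and Lemma 2 gives $w=0$. That is, $K\perp z^\ell H$ for all $\ell\ge1$.

The rational function $H=G/\theta$ is analytic on the closed disc and has no zero in the open disc, so it is outer. Beurling's theorem states that the polynomial multiples of an outer function are dense in $\mathcal H^2$. Since $K(0)=0$, we obtain $K=0$.

By (A.2), $\delta A=\delta\theta=0$. Hence $G=1$ and $J^\circ=P(1/\theta)$, contradicting Step 1. ∎

### C.5 Sharpness in Theorem 5

We must make $J^*/J^\circ$ close to $1+\sqrt\pi/2$. We first give a lower bound on $\Lambda^*$ that does not involve $Q$.

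For two-sided noise, put $\xi_t=B(L)\zeta_t$. This is again an i.i.d. standard normal sequence, and $\xi_t$ depends only on $(\zeta_s)_{s<t}$. Let $u\neq0$ be a real rational function that is analytic on the closed disc, and set $U_t=\operatorname{sign}\{u(L)\xi_t\}$.

We have $bK=B\cdot B(S)G+Q'$ for some $Q'\in\mathcal Q$. The Gaussian variable $Q'(L)\zeta_0$ is orthogonal to $(\xi_s)_{s\le0}$, and hence independent of it. So (A.4) gives

$$\Lambda^*(h)\ge\mathbb E\big|(G/\theta)(L)U_0+b^{-1}(B(S)G)(L)\xi_0\big|^2.\tag{C.3}$$

The joint law of $(U,\xi)$ does not depend on $\theta$. By the Gaussian arcsine formula, the autocorrelations of $U$ are $(2/\pi)\arcsin$ of those of $u(L)\xi$. They are summable, so $U$ has a spectral density.

**Step 1: forcing the choice of $G$.** Let $A(z)=(1-\lambda z)(1-\bar\lambda z)$ with $\arg\lambda=1$ and $0<|\lambda|<1$. Let $\varphi$ be a real polynomial with $\varphi(0)=1$ that is coprime to $A$ and has no zero on the closed disc. Take

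$$\theta(z)=(1+rz^2)\varphi(z),\qquad q=\deg\varphi+2,\qquad0<r<1 .$$

These models satisfy Assumptions 1 and 2. We let $r\uparrow1$ with everything else fixed. Put

$$G_r=\frac{A(1)(1+rz^2)}{(1+r)A},\quad \bar H=\frac{A(1)}{2A\varphi},\quad B_\varphi=\frac{z^{q-1}\varphi(1/z)}{\varphi(z)},\quad f=B_\varphi(S)G_1 .$$

Then $G_r/\theta\to\bar H$ uniformly. Also, $B=B_\varphi\cdot(z^2+r)/(1+rz^2)$ tends to $B_\varphi$ boundedly almost everywhere on the circle. By (C.2),

$$\limsup_{r\uparrow1}J^\circ\le P(\bar H)+\|f\|^2/b^2 .$$

In particular, $J^*\le2J^\circ$ stays bounded.

Let $G$ belong to a direction attaining $J^*$. Since $P(G/\theta)\le J^*$, (C.1) gives $G(\pm i)=O(1-r)$. The quadratic polynomial $A\cdot(G-G_r)$ vanishes at $1$ and is $O(1-r)$ at $\pm i$. Its coefficients are therefore $O(1-r)$.

As $|1+rz^2|\ge1-r$ on the circle, $G/\theta$ tends to $\bar H$ boundedly away from the two points $\pm i$. Moreover, $B(S)G\to f$ in $\mathcal H^2$. Because $U$ has a spectral density, (C.3) gives

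$$\liminf_{r\uparrow1}J^*\ge\mathbb E|\bar H(L)U_0+b^{-1}f(L)\xi_0|^2 .$$

Choose $u=\bar H(S)f$ and $b=\|f\|/\sqrt{P(\bar H)}$. Step 2 shows that $f$ and $u$ are nonzero. Expanding the filters gives

$$\mathbb E\{\bar H(L)U_0\cdot f(L)\xi_0\}=\mathbb E\{U_0\,u(L)\xi_0\}=\sqrt{2/\pi}\,\|u\|.$$

Consequently,

$$\liminf_{r\uparrow1}\frac{J^*}{J^\circ}\ge\frac12+\frac{\mathbb E|\bar H(L)U_0|^2}{2P(\bar H)}+\sqrt{\frac2\pi}\,\frac{\|u\|}{\|f\|\sqrt{P(\bar H)}} .\tag{C.4}$$

The right side is unchanged if $\bar H$ is multiplied by a positive constant. We may therefore evaluate it with $\bar H=1/(A\varphi)$.

**Step 2: concentrating the noise at one frequency.** Fix $\rho<1$, put $H_\rho=1/\theta_\rho$, and let $|\lambda|\uparrow1$. For each $\lambda$, choose $\varphi$ so that $\bar H\to H_\rho$ uniformly on the closed disc. A sufficiently long Taylor polynomial of $\theta_\rho/A$ does this. A slight dilation of its argument, if needed, makes it coprime to $A$.

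The function $G_1$ is a constant plus $\alpha/(1-\lambda z)+\bar\alpha/(1-\bar\lambda z)$, with $\alpha\ne0$. The operator $S$ kills constants and has the eigenfunction $1/(1-\lambda z)$ with eigenvalue $\lambda$. Hence $f$ and $u$ have coefficients $2\operatorname{Re}(\beta\lambda^j)$, with $\beta=\alpha B_\varphi(\lambda)$ and $\beta=\alpha B_\varphi(\lambda)\bar H(\lambda)$, respectively. Both values are nonzero, since coprimality gives $\varphi(1/\lambda)\ne0$.

For $x_j=2\operatorname{Re}(\beta\lambda^j)$, summing geometric series gives

$$\sum_{j\ge0}x_jx_{j+\ell}=2|\beta|^2\Big\{\frac{\operatorname{Re}\lambda^\ell}{1-|\lambda|^2}+O(1)\Big\},$$

uniformly in $\beta$, because $\lambda^2$ stays away from $1$. It follows that $\|u\|/\|f\|\to|H_\rho(e^i)|$ and that the lag-$\ell$ autocorrelation of $u(L)\xi$ tends to $\cos\ell$.

The spectral measure of $U$ therefore converges weakly to that of the square wave of frequency $1$. So $\liminf\mathbb E|\bar H(L)U_0|^2\ge(8/\pi^2)|H_\rho(e^i)|^2$. By (C.4), the supremum of $J^*/J^\circ$ is at least

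$$\frac12+\frac4{\pi^2}y_\rho^2+\sqrt{\frac2\pi}\,y_\rho,\qquad y_\rho=\frac{|H_\rho(e^i)|}{\sqrt{P(H_\rho)}} .\tag{C.5}$$

**Step 3: letting $\rho\uparrow1$.** For any stationary $\pm1$ process, put $Z_t=\sum_{j\ge0}(\rho e^i)^jU_{t-j}$. Then $H_\rho(L)U_t=\operatorname{Im}(e^iZ_t)/\sin1$. Rotation by one radian is equidistributed uniformly in the starting phase, so

$$|Z_t|\le\max_\phi\sum_{j\ge0}\rho^j|\cos(j+\phi)|=\frac{2/\pi+o(1)}{1-\rho}.$$

Squaring $Z_t=\rho e^iZ_{t-1}+U_t$ and using stationarity gives $\mathbb EZ_t^2=O(1/(1-\rho))$. Since $2\{\operatorname{Im}(e^iZ)\}^2=|Z|^2-\operatorname{Re}(e^{2i}Z^2)$, we obtain

$$P(H_\rho)\le\frac{2/\pi^2+o(1)}{(1-\rho)^2\sin^21},\qquad\text{while}\qquad|H_\rho(e^i)|^2=\frac{1/4+o(1)}{(1-\rho)^2\sin^21}.$$

Thus $\liminf y_\rho\ge\pi/\sqrt8$, and the lower limit of (C.5) is at least $\frac12+\frac12+\frac{\sqrt\pi}2$. ∎

## Appendix D Proofs of Corollaries 1 and 2

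### D.1 Proof of Corollary 1

By Theorem 2 and (C.1),

$$V^*=V^\circ=4/P(1/\theta_\rho)\le(\pi^2/2)|\theta_\rho(e^i)|^2\le2\pi^2(1-\rho)^2 .$$

The variable $\theta_\rho(L)U_t$ takes the values $\pm1\pm2\rho\cos1\pm\rho^2$. Their smallest modulus tends to $2-2\cos1>0.9$. Hence $V_{\rm YW}\ge3$ for $\rho$ near one.

Let $\Pi$ be the transition matrix of a Markov design on $\{\pm1\}^\ell$, and let $u(s)$ be the latest treatment in state $s$. The time averages of the state distributions converge to an invariant law $\varpi$. The averaged autocorrelations converge to those of the corresponding stationary chain, whose spectral measure we call $F$. With $\lambda=\rho e^i$, expanding the Poisson kernel gives

$$(1-\rho^2)\int\frac{dF(\omega)}{|1-\lambda e^{i\omega}|^2}=2\operatorname{Re}\sum_s\varpi(s)u(s)\{(\mathbb I-\lambda\Pi)^{-1}u\}(s)-1 .$$

The eigenvalues of modulus one of a stochastic matrix are roots of unity, and $e^{-i}$ is not a root of unity. By compactness, the resolvent is bounded over $\rho\in[0,1]$ and all stochastic matrices of this size. The same bound holds for $\bar\lambda$.

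At each point of the circle, one of the two factors of $\theta_\rho$ has modulus at least $\rho\sin1$. Thus $\int|\theta_\rho|^{-2}dF\le C_\ell/(1-\rho)$ for $\rho\ge1/2$. This integral is the limiting information in the direction $\delta b=1$. The fixed-design form of (B.2) gives a risk of at least $4(1-\rho)/C_\ell$. ∎

### D.2 Proof of Corollary 2

Rescale so that $\sigma=1$. The elements of $\mathcal G$ are

$$G(z)=1-y\,\frac{(1+a_1)(1-z)}{2(1-a_1z)},\qquad y\in\mathbb R .$$

We have $G(-1)=1-y$ and $SG=y(1-a_1^2)/\{2(1-a_1z)\}$. Since $B(z)=z(z+\theta_1)/(1+\theta_1z)$, it follows that $\|B(S)G\|^2/b^2=y^2/\kappa$.

As a function of $\cos\omega$, $|G/\theta|^2$ is a nonnegative affine function divided by a positive concave function. It is therefore quasiconvex, and it is largest at $\omega=0$ or $\omega=\pi$. Both point masses belong to $\mathcal F$. So (C.2) becomes

$$J^\circ=\min_y\Big[\max\Big\{\frac1{(1+\theta_1)^2},\frac{(1-y)^2}{(1-\theta_1)^2}\Big\}+\frac{y^2}\kappa\Big].$$

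Keeping only the second term of the maximum gives the value $\{(1-\theta_1)^2+\kappa\}^{-1}$, attained at $y=\kappa/\{(1-\theta_1)^2+\kappa\}$. That term is the larger one at this $y$ exactly when $\kappa\le2\theta_1(1-\theta_1)$. Otherwise the minimum is at the crossing point $y=2\theta_1/(1+\theta_1)$, where it equals $(1+4\theta_1^2/\kappa)/(1+\theta_1)^2$. This proves the formula for $V^\circ$.

Since $P(1/\theta)=(1-\theta_1)^{-2}>\theta(1)^{-2}$, Theorem 4 gives $V^*<V^\circ$.

Finally, the alternating-time design has limiting information $(1-y)^2/(1-\theta_1)^2+y^2/\kappa$ in these directions. Minimizing over $y$ and applying the fixed-design form of (B.2) proves the last claim. ∎
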